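# On Learning Derivatives With Feedforward Networks: An Elementary Proof of the Gallant–White Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Gallant and White showed that a single hidden-layer network, fitted by least squares within a Sobolev ball, learns an unknown map together with its derivatives. We give a short, self-contained proof. Taylor's formula expresses each derivative of a function, up to a small error, as an integral of the function against a bounded kernel. This one formula reduces the treatment of the noise to the scalar strong law, and it turns convergence of values into uniform convergence of derivatives. No compact embedding, covering number, or general consistency theorem is used, and the required network approximation is proved directly. Two conditions, on the domain and on the activation function, are implicit in the original argument. We state them in a form that we show to be necessary.*

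**Keywords**—Derivative estimation, Least squares, Strong consistency, Integral representation.

## 1. INTRODUCTION

Networks with one hidden layer can approximate any continuous function on a compact set (Cybenko, 1989; Hornik, Stinchcombe, & White, 1989), and the approximation can be made to include derivatives (Hornik, Stinchcombe, & White, 1990). White (1990) showed that the function can be learned from noisy data. Gallant and White (1992, Theorem 3.3), hereafter GW, showed that under a Sobolev bound the derivatives are learned too, at whatever rate the number of hidden units tends to infinity.

The proof in GW combines four results: the Rellich–Kondrachov theorem (Adams, 1975), the approximation theorem for derivatives, a uniform law of large numbers (Gallant, 1987a), and an abstract consistency theorem (Gallant, 1987b). Compactness and uniform convergence also underlie later general treatments (Chen, 2007; Freyberger & Masten, 2016). A second approach controls the noise by entropy bounds (van de Geer, 1987; for networks, Shen, Jiang, Sakhanenko, & Lu, 2019). Rates for related estimators, under other hypotheses, are given by Nemirovskii, Polyak, and Tsybakov (1985), Ding, Duan, Jiao, and Yang (2024), and Peng (2026).

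This paper proves the GW theorem without invoking any of those four results. One application of Taylor's formula, followed by dominated convergence, takes the place of the compact embedding, the uniform law, and the abstract theorem. The approximation theorem is replaced by a short direct argument.

The separate devices are classical. The kernel formula is a form of Sobolev's integral representation (Sobolev, 1963; Besov, Il'in, & Nikol'skii, 1978), and inequality (2) below is of the type due to Ehrling (1954). The comparison of sums of squares is the usual basic inequality (e.g., van de Geer, 1987). Moving a random sum onto a kernel is familiar for reproducing kernel Hilbert spaces (Bartlett & Mendelson, 2002). The approximation argument is adapted from Leshno, Lin, Pinkus, and Schocken (1993) and Pinkus (1999). The contribution here is to let a single representation carry both the probabilistic and the analytic parts of the proof.

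## 2. HEURISTICS

The data follow $y_t=g^*(x_t)+e_t$. The inputs lie in $X\subset R^r$, the closure of a nonempty bounded open set, and $U$ denotes the interior of $X$. The errors are i.i.d. with mean zero and finite variance, and are independent of the input sequence. Almost surely, the empirical distribution $\mu_n$ of the inputs converges weakly to a distribution $\mu$ that charges every nonempty open subset of $X$.

Fix the highest order $m\ge0$ of derivative to be learned, an exponent $1\le p\le\infty$, and a bound $B>0$ (the case $B=0$ is trivial). Put

$$k=\lfloor r/p\rfloor+1,\qquad q=m+k .$$

Let $\mathcal W$ consist of the functions with $q$ continuous derivatives on $X$, meaning restrictions to $X$ of functions that are $C^q$ near $X$. In multi-index notation,

$$\|h\|_{j,p,X}=\Big[\sum_{|\lambda|\le j}\int_X|D^\lambda h|^p\Big]^{1/p},\qquad \|h\|_{j,\infty,X}=\max_{|\lambda|\le j}\,\sup_X|D^\lambda h| .$$

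We abbreviate $\|h\|=\|h\|_{q,p,X}$ and $\|h\|_1=\int_U|h|$. Since $X$ is bounded, there is a constant $C$ with $\|h\|_1\le C\|h\|$ and $\|h\|\le C\|h\|_{q,\infty,X}$.

A *network* with $K$ hidden units and activation function $G$ is a function

$$x\mapsto\sum_{j=1}^K\beta_jG(\gamma_{0j}+\gamma_j'x).$$

The target $g^*$ lies in $\mathcal G=\{g\in\mathcal W:\|g\|\le B\}$. We write $\mathcal G_K$ for the networks with $K$ units that lie in $\mathcal G$. These sets increase with $K$. The estimator minimizes

$$s_n(g)=n^{-1}\sum_{t=1}^n[y_t-g(x_t)]^2$$

over $\mathcal G_{K_n}$, where $K_n\to\infty$ almost surely.

There are two obstacles. The estimation error $h$ depends on the noise, so the strong law does not apply to $n^{-1}\sum e_th(x_t)$. Moreover, $s_n$ involves only values, whereas the conclusion concerns derivatives.

Both obstacles disappear if $D^\lambda h(x)\approx\int\kappa_{x,\lambda}(z)h(z)\,dz$ with bounded kernels. For then

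$$n^{-1}\sum_t e_th(x_t)\approx\int\Big[n^{-1}\sum_t e_t\kappa_{x_t,0}(z)\Big]h(z)\,dz ,$$

and the bracket is an ordinary average in which $h$ does not appear. Also, every $D^\lambda h$ is uniformly small once $\|h\|_1$ is small. The next section makes this precise.

## 3. MAIN RESULT

Besides calculus and elementary measure theory, the proof uses two textbook theorems.

*Kolmogorov's strong law.* If $\xi_1,\xi_2,\ldots$ are independent with bounded variances, then $n^{-1}\sum_{t\le n}(\xi_t-E\xi_t)\to0$ almost surely (a.s.).

*Weierstrass's theorem* (Trèves, 1967, chap. 15). A function that is $C^q$ near a compact set can be approximated on that set by polynomials, uniformly together with its derivatives of order at most $q$.

Call $X$ **regular** if for every $\varepsilon>0$ there is an $M<\infty$ with the following property. For each $x\in X$ and $|\lambda|\le m$, some measurable $\kappa_{x,\lambda}:U\to[-M,M]$ satisfies

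$$\Big|D^\lambda h(x)-\int_U\kappa_{x,\lambda}(z)h(z)\,dz\Big|\le\varepsilon\|h\|\qquad\text{for all }h\in\mathcal W. \tag{1}$$

Let $S(x,\tau)$ be the closed ball with center $x$ and radius $\tau$. The set $X$ has the *cone property* if there are $\rho_0>0$ and $L<\infty$ such that each $x\in X$ admits a vector $v$ with $|v|\le L$ and

$$S(x+\tau v,\tau)\subset X\qquad(0\le\tau\le\rho_0).$$

Convex bodies and closures of Lipschitz domains have this property. So does the closure of any bounded domain satisfying the cone hypothesis of the Rellich–Kondrachov theorem that GW cite.

**THEOREM 3.1.** (a) If $X$ has the cone property, then $X$ is regular.

(b) For any $X$, any $x\in U$, and any $\varepsilon>0$, there is an open ball $O\subset U$ centered at $x$ such that $|h(\tilde x)-h(x)|\le\varepsilon\|h\|$ for all $\tilde x\in O$ and $h\in\mathcal W$. ■

Call $G$ **nondegenerate** if, for every $d\ge0$, some network with a single input is $C^q$ on an open interval and is not a polynomial of degree at most $d$ there. Every nonpolynomial $G\in C^q(R)$ qualifies, the network being $G$ itself.

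GW take $G$ to be *$m$-finite*: $G\in C^m(R)$ and $\int|D^lG|$ is finite (and, it is understood, nonzero) for some $l\le m$. No polynomial is $m$-finite. Hence an $m$-finite $G$ is nondegenerate whenever it has the $q$ continuous derivatives that the definition of $\mathcal G$ calls for. The logistic function and the hyperbolic tangent are examples.

**THEOREM 3.2.** If $G$ is nondegenerate, the networks belonging to $\mathcal W$ are dense in $\mathcal W$ for the norm $\|\cdot\|_{q,\infty,X}$. ■

Both theorems are proved in the Mathematical Appendix.

Now let $X$ be regular and $G$ nondegenerate, and let the data be as in Section 2. From (1),

$$\|h\|_{m,\infty,X}\le\varepsilon\|h\|+M\|h\|_1\qquad(h\in\mathcal W). \tag{2}$$

Taking $\varepsilon=1$ shows that the members of $\mathcal H=\{h\in\mathcal W:\|h\|\le2B\}$ are bounded in absolute value by a common constant $A$.

Let $\hat g_n\in\mathcal G$ be any estimator such that, almost surely,

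$$s_n(\hat g_n)\le\inf_{g\in\mathcal G_{K_n}}s_n(g)+o(1). \tag{3}$$

Its error $h_n=\hat g_n-g^*$ lies in $\mathcal H$. We show in three steps that $\|h_n\|_{m,\infty,X}\to0$ a.s.

*The noise.* We claim that

$$Z_n=\sup_{h\in\mathcal H}\Big|n^{-1}\sum_{t=1}^ne_th(x_t)\Big|\longrightarrow0\quad a.s. \tag{4}$$

As a supremum of continuous functions of the inputs and errors, $Z_n$ is measurable. By independence and Fubini's theorem we may therefore regard the input sequence as fixed. Given $\varepsilon$, put

$$a_n=n^{-1}\sum_{t=1}^n|e_t|,\qquad W_n(z)=n^{-1}\sum_{t=1}^ne_t\kappa_{x_t,0}(z).$$

By (1),

$$Z_n\le2B\varepsilon a_n+A\|W_n\|_1 .$$

The strong law gives $a_n\to E|e_1|$ a.s., and $W_n(z)\to0$ a.s. for each $z$. By Fubini's theorem, almost surely $W_n\to0$ almost everywhere on $U$. Since $|W_n|\le M\sup_ja_j<\infty$, dominated convergence gives $\|W_n\|_1\to0$ a.s. Thus $\limsup Z_n\le2B\varepsilon E|e_1|$ a.s., and taking $\varepsilon=1,\frac12,\frac13,\ldots$ proves (4).

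From now on, fix an outcome at which (3) and (4) hold, $K_n\to\infty$, and $\mu_n$ converges weakly to $\mu$.

*The fit at the inputs.* Let $0<\eta<1$. By Theorem 3.2 there is a network $f\in\mathcal W$ with $\|f-(1-\eta)g^*\|\le\eta B$. Then $\|f\|\le B$, so $f\in\mathcal G_{K_n}$ for all large $n$. Also $\|f-g^*\|\le2\eta B$, so $f-g^*\in\mathcal H$ and $|f-g^*|\le\eta A$. Apply the identity

$$s_n(g^*+h)-s_n(g^*)=\int h^2\,d\mu_n-2n^{-1}\sum_{t=1}^ne_th(x_t)$$

to $h_n$ and to $f-g^*$. With (3), this gives

$$\int h_n^2\,d\mu_n\le\eta^2A^2+4Z_n+o(1).$$

As $\eta$ is arbitrary, $\int h_n^2\,d\mu_n\to0$.

*The derivatives.* Given $x\in U$ and $\varepsilon>0$, take the ball $O$ of Theorem 3.1(b). Weak convergence gives $\liminf\mu_n(O)\ge\mu(O)>0$. For large $n$, comparing $h_n(x)$ with the values at the inputs that fall in $O$ yields

$$|h_n(x)|\le2B\varepsilon+\Big[\frac1{\mu_n(O)}\int h_n^2\,d\mu_n\Big]^{1/2}.$$

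Hence $h_n(x)\to0$ at every $x\in U$. Since $|h_n|\le A$, dominated convergence gives $\|h_n\|_1\to0$. By (2), $\limsup\|h_n\|_{m,\infty,X}\le2B\varepsilon$ for every $\varepsilon>0$, which completes the argument.

For reference, we list the hypotheses and state what has been proved.

**ASSUMPTION A.1.** (i) We observe $y_t=g^*(x_t)+e_t$, where $g^*\in\mathcal G$ and $x_t\in X$, the closure of a nonempty bounded open set. The errors are i.i.d. with mean zero and finite variance, and are independent of $\{x_t\}$. Almost surely, $\mu_n$ converges weakly to a probability distribution $\mu$ that is positive on nonempty open subsets of $X$.

(ii) $X$ has the cone property or, more generally, is regular. ■

**ASSUMPTION A.2.** $\mathcal G_K$ is the set of networks in $\mathcal G$ with $K$ hidden units. The activation function is $C^q$ and not a polynomial or, more generally, is nondegenerate. ■

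**THEOREM 3.3** (Gallant and White). Under Assumptions A.1 and A.2, suppose $K_n\to\infty$ a.s. Let $\hat g_n$ minimize $s_n$ over $\mathcal G_{K_n}$, or let it be any element of $\mathcal G$ satisfying (3). Then

$$\|\hat g_n-g^*\|_{m,\infty,X}\to0\quad a.s.$$

Consequently $\sigma(\hat g_n)\to\sigma(g^*)$ a.s. for every functional $\sigma$ continuous with respect to $\|\cdot\|_{m,\infty,X}$. ■

The number $K_n$ may depend on the data and may grow at any rate. Estimators satisfying (3) exist even when the minimum is not attained, and they may come from any larger architecture constrained to $\mathcal G$. The convergence of $\mu_n$ was used only to ensure that $\liminf\mu_n(O)>0$ for open balls $O\subset U$, so a limiting input distribution is not actually needed.

## 4. NECESSITY OF THE CONDITIONS ON THE DOMAIN AND THE ACTIVATION FUNCTION

The formal assumptions in GW place no condition on the boundary of $X$, although the embedding theorem they cite requires one. They also ask for only $m$ derivatives of $G$, although the fitted networks must have $q$. The next result, proved in the Appendix, shows that Theorem 3.3 omits no domain or activation function for which the GW conclusion can be guaranteed. It plays no part in the proof above.

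**THEOREM 4.1.** (a) If $G$ is degenerate, some $g^*\in\mathcal G$ is not a uniform limit of members of $\bigcup_K\mathcal G_K$.

(b) If $G$ is nondegenerate and $X$ is not regular, there are data satisfying A.1(i), integers $K_n\to\infty$, and exact least squares solutions $\hat g_n\in\mathcal G_{K_n}$ with $\inf_n\|\hat g_n-g^*\|_{m,\infty,X}>0$. ■

Both failures occur under a literal reading of GW.

For (a), let $G$ be a B-spline of degree $m+1$ with simple knots, which is $m$-finite. A single-input network is then piecewise polynomial of degree at most $m+1$. On an interval where it is $C^q$, its derivative of order $m+1$ is continuous and piecewise constant, so it is a single polynomial there. Thus $G$ is degenerate.

For (b), let

$$X=\{0\}\cup\bigcup_{j\ge1}[2^{-2j-1},2^{-2j}].$$

The indicator $h$ of the $j$th interval belongs to $\mathcal W$ and has $\|h\|\le1=\|h\|_{m,\infty,X}$, while $\|h\|_1\to0$ as $j\to\infty$. Hence (2) fails for $\varepsilon=\frac12$, and $X$ is not regular.

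## MATHEMATICAL APPENDIX

**Proof of Theorem 3.1.** Fix a smooth $\phi$ with compact support in the open unit ball and $\int\phi=1$. Suppose that $|v|\le L$ and $S(x+\tau v,\tau)\subset X$ for $0\le\tau\le\rho$. For $h\in\mathcal W$ and $|\lambda|\le m$, average $D^\lambda h$ over these balls:

$$u(\tau)=\int (D^\lambda h)(x+\tau w)\,\phi(w-v)\,dw .$$

Then $u\in C^k[0,\rho]$ and $u(0)=D^\lambda h(x)$. Differentiating under the integral and applying Hölder's inequality gives, for $0<\tau\le\rho$,

$$|u^{(k)}(\tau)|\le C_1\sum_{|\alpha|\le q}\tau^{-r}\int_{S(x+\tau v,\tau)}|D^\alpha h|\le C_2\,\tau^{-r/p}\|h\| ,$$

with constants independent of $x,v,\rho,h$. Since $k>r/p$, Taylor's formula about $\rho$ gives

$$\Big|u(0)-\sum_{j<k}\frac{(-\rho)^j}{j!}u^{(j)}(\rho)\Big|\le\int_0^\rho\tau^{k-1}|u^{(k)}(\tau)|\,d\tau\le C_3\,\rho^{k-r/p}\|h\|. \tag{5}$$

For $\tau>0$, substitute $z=x+\tau w$ and integrate by parts. This gives $u(\tau)=\int_U\psi(\tau,v,z-x)h(z)\,dz$, where

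$$\psi(\tau,v,\xi)=(-1)^{|\lambda|}\tau^{-r-|\lambda|}(D^\lambda\phi)(\xi/\tau-v).$$

The sum in (5) therefore equals $\int_U\Psi(v,z-x)h(z)\,dz$, with the smooth kernel

$$\Psi(v,\xi)=\sum_{j<k}\frac{(-\rho)^j}{j!}\,\partial_\tau^j\psi(\rho,v,\xi).$$

For (a), choose $0<\rho\le\rho_0$ with $C_3\rho^{k-r/p}\le\varepsilon$. Put $\kappa_{x,\lambda}(z)=\Psi(v,z-x)$, where $v$ is supplied by the cone property at $x$. Then (5) is (1). The kernels have a common bound because, for each of the finitely many $\lambda$, $\Psi$ is bounded on $\{|v|\le L,\ |\xi|\le\operatorname{diam}X\}$.

For (b), take $\lambda=0$, $v=0$, and $L=0$. Choose $\rho>0$ with $S(x,2\rho)\subset U$ and $C_3\rho^{k-r/p}\le\varepsilon/3$. If $|\tilde x-x|<\rho$, then (5) applies at both $x$ and $\tilde x$, so

$$|h(\tilde x)-h(x)|\le\tfrac23\varepsilon\|h\|+\|h\|_1\sup_{z\in U}|\Psi(0,z-\tilde x)-\Psi(0,z-x)| .$$

The supremum tends to zero as $\tilde x\to x$, and $\|h\|_1\le C\|h\|$. ■

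**Proof of Theorem 3.2.** Let $V$ be the closure in $(\mathcal W,\|\cdot\|_{q,\infty,X})$ of the linear space of networks belonging to $\mathcal W$. By Weierstrass's theorem, it suffices to show that $V$ contains every monomial $x^\lambda$.

Put $d=|\lambda|$. Take a single-input network $F$ that is $C^q$, and not a polynomial of degree at most $d$, on an open interval $I$. There is a smooth $\phi$ with compact support in $I$ such that $c=\int F\phi^{(d)}\ne0$. Otherwise the $d$th weak derivative of $F$ would vanish on $I$, making $F$ such a polynomial. For $w\in R^r$ near zero, define

$$\Phi_w(x)=\int F(b+w'x)\,\phi(b)\,db=\int F(b)\,\phi(b-w'x)\,db .$$

The Riemann sums of the first integral are networks in $\mathcal W$. They converge in $\|\cdot\|_{q,\infty,X}$, because $F,\ldots,F^{(q)}$ are uniformly continuous on compact subsets of $I$. Hence $\Phi_w\in V$.

The second integral is infinitely differentiable in $(w,x)$, so difference quotients in $w$ converge in the same norm. By induction, every derivative of $\Phi_w$ with respect to $w$ lies in $V$. In particular, $V$ contains

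$$D_w^\lambda\Phi_w(x)\big|_{w=0}=(-1)^d\,c\,x^\lambda. \qquad ■$$

**Proof of Theorem 4.1.** (a) Suppose nondegeneracy fails at $d$, and fix an open segment in $U$ parallel to the first axis. On this segment every member of $\bigcup_K\mathcal G_K$ is a $C^q$ single-input network, hence a polynomial of degree at most $d$. Uniform limits are also such polynomials there. Take $g^*$ to be a small nonzero multiple of the $(d+1)$st power of the first coordinate.

(b) Fix an $\varepsilon$ for which no $M$ gives (1). Then no $M$ gives (2) either. Indeed, if (2) held, the Hahn–Banach theorem would extend $(h,h)\mapsto D^\lambda h(x)$ to a linear functional $\Lambda$ on $\mathcal W\times L^1(U)$ with

$$|\Lambda(h,f)|\le\varepsilon\|h\|+M\|f\|_1 .$$

Writing $\Lambda(0,f)=\int_U\kappa f$ with $|\kappa|\le M$, we would obtain (1).

Hence there are $f_j\in\mathcal W$ with

$$1=\|f_j\|_{m,\infty,X}>\varepsilon\|f_j\|+j\|f_j\|_1 .$$

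By Theorem 3.2 and renormalization, we may take them to be networks. Averaging the inequality of Theorem 3.1(b) over its ball, and using $\|f_j\|<1/\varepsilon$ and $\|f_j\|_1\to0$, shows that $f_j\to0$ pointwise on $U$.

Take $g^*=0$ and $e_t=0$. Fix an input sequence in $U$ whose empirical distributions converge weakly to the uniform distribution on $U$. For given $n$, let $Tf=(f(x_1),\ldots,f(x_n))$ on the space of networks in $\mathcal W$. Let $Q$ be a linear right inverse of $T$ on its finite-dimensional range.

Since $Tf_j\to0$, we have $\|QTf_j\|_{q,\infty,X}\to0$ as $j\to\infty$. For $j$ large enough, the network

$$\hat g_n=\tfrac12\varepsilon B\,(f_j-QTf_j)$$

therefore satisfies $\|\hat g_n\|\le B$ and $\|\hat g_n\|_{m,\infty,X}\ge\varepsilon B/4$. It vanishes at $x_1,\ldots,x_n$, so $s_n(\hat g_n)=0$. Choosing $K_n\ge n$ with $\hat g_n\in\mathcal G_{K_n}$ completes the proof. ■
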